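\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\allowdisplaybreaks

\begin{document}

\title[Freezing the generator of a fractional system]{Freezing the generator in the controllability of non-autonomous fractional systems: irrational orders and a critical order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{26A33, 93B05, 34K37, 35R11, 30E15}
\keywords{Non-autonomous, fractional derivative, approximate controllability, frozen coefficients, irrational order, neutral}

\begin{abstract}
We ask whether a non-autonomous Caputo system of order $0<\gamma<1$ approximately reaches, on every terminal time window, all states that are reachable when its generator is frozen at the final time. The generators are analytic in time near the final time and vary by terms of relative order $\sigma\in[0,1]$. Their final value obeys, at high energy, the resolvent bound of a self-adjoint operator with $O(r^\rho)$ distinct eigenvalues below $r$, where $\rho\ge\frac12$. The answer is yes, for every bounded control operator, if $\gamma$ is irrational and $1/\gamma>\frac12+\max\{\rho,2\rho+\sigma-1\}$. We give finite-dimensional counterexamples for every rational order, and abstract counterexamples for every irrational order satisfying the opposite strict inequality. As an application, a stochastic neutral heat equation on an interval, with time-analytic conductivity, bounded drift and noise, and irrational order in $(\frac12,\frac23)$, is approximately controllable by one scalar control that passes Fattorini's test at the final time.
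\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A time derivative of fractional order makes the evolution of a system depend on its whole past. Such derivatives are used to model slow diffusion and materials with memory. Noise, delay and a medium that changes in time lead to non-autonomous stochastic equations of neutral type. The controllability problem asks which final states can be produced by a suitable input.

For autonomous systems of integer order, controllability is decided by Kalman's rank condition and, for parabolic equations, by the eigenfunction test of Fattorini \cite{Fa}. These tests cannot be applied instant by instant to a time-varying system, which may be uncontrollable although all its frozen systems are controllable. The criterion found by Silverman and Meadows \cite{SM} in 1967 involves the time derivatives of the coefficients.

For autonomous systems of fractional order, Matignon and d'Andr\'ea-Novel \cite{MA} showed that Kalman's condition is unchanged, and Fujishiro and Yamamoto \cite{FY} proved approximate controllability of diffusion equations from a subdomain. In the non-autonomous case, El-Borai \cite{EB} constructed the fundamental solution in 2004. Lin and Nakamura \cite{LN} proved unique continuation from open sets for smooth variable coefficients. Their method is local in space and does not concern general control operators, such as those of finite rank.

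In 2024, Khatoon, Raheem and Afreen \cite{KRA} studied the following equation with infinite delay in a Hilbert space:
\begin{equation}\label{sys}
{}^CD^\gamma\big[\vartheta(t)-f(t,\vartheta_t)\big]+A(t)\big[\vartheta(t)-f(t,\vartheta_t)\big]
=B\upsilon(t)+g(t,\vartheta_t,\vartheta(t))+h(t,\vartheta(t))\frac{d\mathcal W}{dt}.
\end{equation}
Here $t\in J=[0,\ell]$, $\mathcal W$ is a Wiener process, $\vartheta_t(s)=\vartheta(t+s)$ for $s\le0$, and $\vartheta_0$ is prescribed. Their controllability theorem takes the invertibility of the non-autonomous linear control map as a hypothesis. In 2026, Mehandiratta, Manerikar and Leugering \cite{MML} showed, for fractional waves on graphs, that the control map differs by a compact operator from a map frozen at the final time. A compact perturbation need not preserve density of the range, and their density criterion is for autonomous operators.

The mild solution of \eqref{sys} is assembled from the semigroups of the frozen operators. Moreover, a random target becomes known only as $t\to\ell$, so what matters is what can be reached on short terminal windows (see \cite{Ma}). This suggests the following question.

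\smallskip
\emph{Does the linear part of \eqref{sys} approximately reach, on every window $[\ell-\delta,\ell]$, every state that is reachable with the constant generator $A(\ell)$?}
\smallskip

We call this property the freezing principle. We study it in the classes $\mathcal A(\rho,\sigma)$ of Definition \ref{class}. They consist of generators that are analytic in time near $\ell$; the exponent $\rho\ge\frac12$ measures the density of the spectrum of $A(\ell)$, and $\sigma\in[0,1]$ is the relative order of $A(t)-A(\ell)$. Put
\begin{equation}\label{crit}
\beta=\max\{\rho,\,2\rho+\sigma-1\},\qquad \gamma_*=\big(\beta+\tfrac12\big)^{-1}.
\end{equation}
We prove that the principle holds throughout $\mathcal A(\rho,\sigma)$ if $\gamma$ is irrational and $\gamma<\gamma_*$. In that case we also determine the closure of the reachable space on short windows. The principle fails for some member of the class if $\gamma$ is rational or $\gamma>\gamma_*$. For bounded generators $\gamma_*=1$. The heat equation of \cite{KRA}, with conductivity analytic in time, lies in $\mathcal A(\frac12,1)$. The principle holds throughout that class exactly when $\gamma$ is irrational and less than $\frac23$.

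Irrationality of the order has been used in inverse source problems by Janno and Kian \cite{JK} and Janno \cite{Ja}. In \cite{Ja}, an identity for a Laplace transform is continued through infinitely many branches, and the density of the points $e^{2\pi in/\gamma}$ is then used. We use the same idea. In that work the generator is autonomous and the transform is a convergent eigenfunction series. Here the expansion of the transform may diverge, and it loses accuracy near the spectrum. We carry it through the spectral gaps and recover the accuracy afterwards. The number $\gamma_*$ marks the limit of this recovery.

Section 2 fixes the assumptions and derives the expansion. Section 3 proves the freezing principle, the counterexamples and a consequence for \eqref{sys}. Section 4 treats the heat equation.

\section{\textbf{Preliminaries and Assumptions}}

Let $X$ and $U$ be real separable Hilbert spaces, complexified when needed. Let $B\in L(U,X)$, $0<\gamma<1$ and $\alpha=1/\gamma$. The letters $c,C$ denote positive constants that may change from line to line. The operators $A(t)$ are closed and have a common dense domain $X_1$, which carries the Hilbert graph norm $\|\cdot\|_1$ of $A_0=A(\ell)$. We assume:
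\begin{itemize}
\item[(B1)] There is $\mu_0>0$ such that $\|(\mu+A(t))^{-1}\|\le C/|\mu|$ for $\operatorname{Re}\mu\ge\mu_0$ and $t\in J$.
\item[(B2)] The map $A:J\to L(X_1,X)$ is H\"older continuous.
\end{itemize}

\begin{lemma}[\cite{EB}]\label{kernel}
There is a strongly continuous kernel $K(t,s)\in L(X)$, $0\le s<t\le\ell$, with $\|K(t,s)\|\le C(t-s)^{\gamma-1}$, such that for every H\"older continuous $F$ the unique solution of ${}^CD^\gamma y+A(t)y=F$, $y(0)=0$, is $y(t)=\int_0^tK(t,s)F(s)\,ds$.
\end{lemma}

The result of \cite{EB} applies to $A(t)+\mu_0$, and the bounded shift is removed by a Volterra series. The kernel $K$ is the one that appears in the mild solution of \cite{KRA}. For $0<\delta\le\ell$, put
\[
\R_\delta=\text{closure of }\Big\{\int_{\ell-\delta}^\ell K(\ell,s)B\upsilon(s)\,ds:\ \upsilon\in L^\infty(\ell-\delta,\ell;U)\Big\}.
\]
Thus $\xi\perp\R_\delta$ if and only if $\langle K(\ell,s)Bu,\xi\rangle=0$ for all $u\in U$ and $\ell-\delta<s<\ell$.

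Write $R(\mu)=(\mu+A_0)^{-1}$. The kernel of the constant generator $A_0$ is analytic in $t-s>0$ and has Laplace transform $R(\lambda^\gamma)$. Hence the corresponding space for the frozen system is, on every window,
\[
\R^0=\overline{\operatorname{span}}\{R(\mu)Bu:\ u\in U,\ \mu>0\text{ large}\}.
\]

\begin{definition}
The family $A(\cdot)$ satisfies the \emph{freezing principle} at order $\gamma$ if $\R^0\subset\R_\delta$ for every bounded control operator $B$ and every $\delta\in(0,\ell]$.
\end{definition}

\begin{definition}\label{class}
Let $\rho\ge\frac12$ and $0\le\sigma\le1$. A family satisfying (B1) and (B2) belongs to $\mathcal A(\rho,\sigma)$ if the following hold.
\begin{itemize}
\item[(H1)] There is a set $\Lambda\subset[0,\infty)$, with $0\in\Lambda$ and $\#(\Lambda\cap[0,r])=O(r^\rho)$ as $r\to\infty$, such that
\[
\|R(\mu)\|\le C/d(\mu),\qquad d(\mu):=\operatorname{dist}(-\mu,\Lambda),
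\]
whenever $|\mu|$ is large and $d(\mu)>0$.
\item[(H2)] For small $\tau\ge0$ we have $A(\ell-\tau)=A_0+\sum_{j\ge1}\tau^jV_j$, where $\|V_ju\|\le M^j\|u\|^{1-\sigma}\|u\|_1^\sigma$ for some constant $M$.
\end{itemize}
\end{definition}

\begin{remark}
Every bounded $A_0$ satisfies (H1), with $\Lambda=\{0\}$. So does every operator that is self-adjoint for an equivalent inner product, is bounded below, and has $O(r^\rho)$ spectral points below $r$. Multiplicities are not counted. Since $d(\mu)\le|\mu|$, conditions (H1) and (H2) give
\begin{equation}\label{VR}
\|V_jR(\mu)\|\le CM^j|\mu|^\sigma/d(\mu).
\end{equation}
\end{remark}

Throughout, $\mu=\lambda^\gamma$, $w=1/\lambda$ and $\D=-d/d\lambda$. On any local branch of $\lambda^\gamma$, define
\begin{equation}\label{rec}
T_0=R(\mu),\qquad T_k=-\sum_{j=1}^k(\D^jT_{k-j})V_jR(\mu).
\end{equation}
Since $\D(w^kF(\mu))=w^{k+1}(kF-\gamma\mu F')$, we have
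\[
T_k=w^kF_k(\mu),\qquad F_0=R,
\]
where $F_k$ is single-valued and holomorphic for large $|\mu|$ outside $-\Lambda$.

\begin{lemma}\label{exp}
Let $A(\cdot)\in\mathcal A(\rho,\sigma)$.
\begin{itemize}
\item[(a)] For large $|\mu|$ and all $k\ge0$,
\[
\|F_k(\mu)\|\le\frac{C}{d(\mu)}\big(Ck\Delta(\mu)\big)^k,\qquad
\Delta(\mu):=\frac{|\mu|}{d(\mu)}+\frac{|\mu|^{1+\sigma}}{d(\mu)^2}.
\]
\item[(b)] Fix a sufficiently small $\delta>0$ and put $Z(\lambda)=\int_0^\delta e^{-\lambda\tau}K(\ell,\ell-\tau)\,d\tau$. Then, for real $\lambda\ge C$ and all integers $N\ge1$,
\[
\Big\|Z(\lambda)-\sum_{k<N}T_k(\lambda)\Big\|\le(CN/\lambda)^N.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\lambda$, $N\ge1$ and $\varrho>0$. For $0\le k\le N$, let $|\cdot|_k$ be the supremum norm on the disc with centre $\lambda$ and radius $\varrho(2-k/N)$. Cauchy's inequality gives $|\D^jT|_k\le(N/\varrho)^j|T|_{k-j}$. We also use the elementary implication
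\begin{equation}\label{ind}
e_k\le q\sum_{j=1}^kL^je_{k-j}\quad(1\le k\le N)\quad\Longrightarrow\quad e_N\le e_0\big((1+q)L\big)^N.
\end{equation}

(a) Take $\varrho=c|\lambda|d(\mu)/|\mu|$, with $c$ so small that $d$ and $|\mu|$ change by at most a factor $2$ on the discs. By \eqref{VR} and \eqref{rec}, the numbers $e_k=|T_k|_k$ satisfy \eqref{ind} with $L=MN/\varrho$ and $q=C|\mu|^\sigma/d(\mu)$. Since $|\lambda|(1+q)/\varrho\le C\Delta(\mu)$, this proves (a).

(b) Let $\chi$ be smooth, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. For large $\lambda$ with $|\arg\lambda|\le\pi/4$ and $\|b\|\le1$, put
\[
y(t)=\chi(\tau)e^{-\lambda\tau}R(\mu)b,\qquad \tau=\ell-t.
\]
Its Caputo derivative can be taken with lower limit $-\infty$. With that lower limit, the derivative of $e^{-\lambda\tau}$ is $\mu e^{-\lambda\tau}$, and the derivative of $(1-\chi)e^{-\lambda\tau}$ is $O(e^{-c|\lambda|})$. Hence ${}^CD^\gamma y+A(t)y$ vanishes for $\tau\ge\delta$, and for $\tau\le\delta$ it equals
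\[
e^{-\lambda\tau}\Big(b+\sum_{j\ge1}\tau^jV_jR(\mu)b\Big)+O(e^{-c|\lambda|}).
\]
Apply Lemma \ref{kernel} at $t=\ell$. The terms with $j\ge k$ in the last sum have total norm at most $C(M\tau)^k$, and $e^{-c|\lambda|}\le(k/(c|\lambda|))^k$. Therefore, uniformly in $k\ge1$,
\[
R(\mu)=Z+\sum_{j=1}^{k-1}(\D^jZ)V_jR(\mu)+O\big((Ck/|\lambda|)^k\big).
\]
By \eqref{rec}, the remainders $E_k=Z-\sum_{i<k}T_i$ satisfy
\[
E_k=-\sum_{j=1}^{k-1}(\D^jE_{k-j})V_jR(\mu)+O\big((Ck/|\lambda|)^k\big).
\]
For real $\lambda$, take $\varrho=\lambda/4$ and apply \eqref{ind} with $e_0=1$, $e_k=|E_k|_k$, $L=CN/\lambda$ and $q=C$.
\end{proof}

\begin{remark}\label{lap}
With $N=\lfloor c\lambda\rfloor$ and $c$ small, the error in (b) is exponentially small in $\lambda$. We combine this with a standard fact: an integrable function on $(0,\delta)$ whose Laplace transform is $O(e^{-c\lambda})$ as $\lambda\to+\infty$ vanishes almost everywhere on $(0,\min\{c,\delta\})$.
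\end{remark}

\section{\textbf{Main Result}}

Let $\beta$ and $\gamma_*$ be given by \eqref{crit}, and put
\[
\mathcal K=\overline{\operatorname{span}}\{F_k(\mu)Bu:\ k\ge0,\ u\in U,\ \mu>0\text{ large}\}.
\]
Since $F_0=R$, we have $\R^0\subset\mathcal K$.

\begin{theorem}\label{main}
Let $A(\cdot)\in\mathcal A(\rho,\sigma)$, and let $\gamma<\gamma_*$ be irrational. Then $\mathcal K\subset\R_\delta$ for every $\delta\in(0,\ell]$, with equality for all small $\delta$. In particular, $A(\cdot)$ satisfies the freezing principle.
\end{theorem}

\begin{proof}
If $\xi\perp\mathcal K$, Remark \ref{lap} gives $\xi\perp\R_\delta$ for some $\delta>0$ independent of $\xi$. Hence $\R_\delta\subset\mathcal K$ for small $\delta$.

Conversely, let $\xi\perp\R_\delta$, where we may take $\delta$ small. Fix $u\in U$ and put
\[
\varphi_k(\mu)=\varepsilon\mu^{-\lceil\rho\rceil}\langle F_k(\mu)Bu,\xi\rangle,\qquad n(\mu)=c_0|\mu|^\alpha/\Delta(\mu).
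\]
We must show that every $\varphi_k$ vanishes. We work on the Riemann surface of $\log\mu$, at points where $|\mu|$ is large and $d(\mu)\ge|\mu|^{-\rho}$. For small $\varepsilon,c_0>0$, Lemma \ref{exp}(a) gives $|\mu^{-k\alpha}\varphi_k(\mu)|\le\frac14e^{-k}$ for $k\le n(\mu)$. For $|\zeta|=1$ and real $m\ge0$, define
\[
S_m(\zeta,\mu)=\sum_{0\le k<m}\zeta^k\mu^{-k\alpha}\varphi_k(\mu),\qquad
v_\zeta(\mu)=\min\big\{n(\mu),\,-\log|S_{n(\mu)}(\zeta,\mu)|\big\}.
\]
If $m\le n(\mu)$, then $|S_m|\le\frac12$ and $|S_m-S_{n(\mu)}|\le\frac12e^{-m}$. The two-constants theorem \cite{Ra}, applied to the holomorphic function $S_m(\zeta,\cdot)$, therefore gives the following rule.

\smallskip
\noindent(P) \emph{If $n\ge m$ on the closure of a bounded domain $\mathcal O$, and $v_\zeta\ge m$ on a finite union of segments $E\subset\overline{\mathcal O}$, then $v_\zeta\ge\omega m-1$ in $\mathcal O\setminus E$, where $\omega$ is the harmonic measure of $E$ in $\mathcal O\setminus E$.}
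\smallskip

Call $\zeta$ \emph{null} if $v_\zeta(r)\ge cr^\alpha$ for some $c>0$ and all large $r>0$, with $\arg r=0$. By Lemma \ref{exp}(b), $1$ is null. In Steps 1--3 we show that if $\zeta$ is null, then so is $\zeta'=\zeta e^{-2\pi i\alpha}$.

\medskip
\noindent\textbf{Step 1:} \emph{Approaching the spectrum.}
For large $r$, use the coordinates $\mu=re^{x+i(\pi-y)}$, with $x$ in a fixed bounded interval. The points of $-\Lambda$ lie on $y=0$. Wherever $d(\mu)\ge cr\theta$, we have $n(\mu)\ge c'N(\theta)$, with
\[
N(\theta)=\frac{r^\alpha}{\theta^{-1}+r^{\sigma-1}\theta^{-2}}.
\]
The ratio $N(\theta)/\theta$ is increasing, $N(1)\asymp r^\alpha$, and $N(r^{-\rho})\asymp r^{\alpha-\beta}$. Since $\gamma<\gamma_*$, we can fix a positive integer $q$ such that, with $\eta=\rho/q$,
\[
a:=\alpha-\beta-\eta>\tfrac12 .
\]
Put $\theta_j=r^{-j\eta}$. We claim that, for $0\le j\le q$,
\begin{equation}\label{appr}
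v_\zeta\ge cr^{-\eta}N(\theta_j)\quad\text{on }\{|x|\le q+2-j,\ y=\theta_j\}.
\end{equation}
For $j=0$, apply (P) in the rectangle $|x|<q+3$, $\frac12<y<\pi$, with $E$ the side $y=\pi$.

Assume \eqref{appr} for some $j<q$. Consider the rectangle $|x|<q+2-j$, $\theta_{j+1}/2<y<\theta_j$, and let $E$ be its side $y=\theta_j$. Since $r^{-\eta}N(\theta_j)\ge N(\theta_{j+1})$, rule (P) applies with $m=cN(\theta_{j+1})$. The rectangle has height $H\le1$. For $|x_0|\le q+1-j$, compare $\omega$ on $|x-x_0|\le H$ with
\[
\cos\frac{\pi(x-x_0)}{2H}\ \sinh\frac{\pi(y-\theta_{j+1}/2)}{2H}\Big/\sinh\frac\pi2 .
\]
This gives $\omega\ge r^{-\eta}/4$ at $(x_0,\theta_{j+1})$ and proves \eqref{appr} for $j+1$. In particular, with $\theta=r^{-\rho}$, we have $v_\zeta\ge cr^a$ on $\{|x|\le2,\ y=\theta\}$.

\medskip
\noindent\textbf{Step 2:} \emph{Crossing the spectrum.}
At most $C/\theta$ points of $-\Lambda$ have $|x|\le1$. Divide $[-1,1]$ into equal intervals, whose length is comparable to $\theta$ and so small that at least half of them contain no such point. Let $I$ be the middle third of one of these free intervals, and let $I'$ be the middle third of $I$.

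On the rectangle $I\times(-2\theta,\theta)$ we have $d(\mu)\ge cr\theta$, and hence $n\ge cr^a$. The ratio of its sides is bounded above and below. Rule (P) therefore gives $v_\zeta\ge cr^a$ on $I'\times\{-\theta\}$.

The union $E$ of these segments has length bounded below independently of $r$. In the rectangle $|x|<2$, $-3\pi/2<y<-\theta$, its harmonic measure at $(0,-\pi)$ is thus bounded below, and $n\ge cr^a$ in this rectangle. The point $(0,-\pi)$ is $\mu=re^{2\pi i}$, and $S_m(\zeta,re^{2\pi i})=S_m(\zeta',r)$. By (P),
\begin{equation}\label{weak}
v_{\zeta'}(r)\ge cr^a\quad\text{for all large }r.
\end{equation}

\medskip
\noindent\textbf{Step 3:} \emph{Recovering the accuracy.}
This step is a form of the relative Watson lemma of Malgrange and Ramis \cite{MR}; we give a direct proof. Since $a>\frac12$, we can choose $\psi<\pi$ and $a'$ with $\pi/(2\psi)<a'<a$. For $L\ge4$, consider
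\[
\mathcal O=\{r/2<|\mu|<4Lr,\ |\arg\mu|<\psi\},\qquad E=[Lr,2Lr].
\]
On the arc $|\mu|=Lr$ we have $\omega\ge c\cos(\pi\arg\mu/(2\psi))$, with $c$ independent of $L$ and $r$. Comparison with a product of $\cos$ and $\sinh$, as in Step 1, gives $\omega\ge cL^{-\pi/(2\psi)}$ on $[r,2r]$. Fix $L$ so large that this is at least $L^{-a'}$ and that $L^{-a'}\le\frac12$.

There are $c_1,r_1>0$ such that $n\ge c_1r^\alpha$ on $\overline{\mathcal O}$ for $r\ge r_1$. Put $m(r)=2+\inf_{[r,2r]}v_{\zeta'}$. Rule (P) gives
\[
m(r)\ge L^{-a'}\min\{m(Lr),\,c_1r^\alpha\},\qquad r\ge r_1.
\]
Since $a'<\alpha$, iteration yields $m(r)\ge\min\{L^{-ja'}m(L^jr),\,L^{-a'}c_1r^\alpha\}$ for every $j$. By \eqref{weak}, the first entry tends to infinity with $j$. Hence
\begin{equation}\label{strong}
v_{\zeta'}(r)\ge c_2r^\alpha-2\quad(r\ge r_1),\qquad c_2=L^{-a'}c_1.
\end{equation}
Thus $\zeta'$ is null. Moreover, $c_2$ and $r_1$ do not depend on $\zeta'$.

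\medskip
\noindent\textbf{Step 4:} \emph{Using irrationality.}
By induction, \eqref{strong} holds for $\zeta'=e^{-2\pi ij\alpha}$, $j\ge1$. These points are dense in the unit circle. For fixed $r\ge r_1$, the polynomial $\zeta\mapsto S_{n(r)}(\zeta,r)$ is therefore bounded by $e^{2-c_2r^\alpha}$ on the circle, and so are its coefficients. For each fixed $k$ and large $r$, this gives
\[
|\varphi_k(r)|\le r^{k\alpha}e^{2-c_2r^\alpha}.
\]
The function $\varphi_k$ is bounded and holomorphic in a right half-plane. Since $\alpha>1$, it decays faster than every exponential on the real axis. By the Phragm\'en--Lindel\"of principle, $\varphi_k\equiv0$.
\end{proof}

Irrationality cannot be dropped, even in finite dimension.

\begin{theorem}\label{rat}
Let $\gamma=m/q\in(0,1)$, with positive integers $m,q$. There are a polynomial matrix $A(t)$ on $\mathbb R^{q+2}$ and a control operator of rank one such that every frozen system is controllable, while $\R_\ell\ne\mathbb R^{q+2}$.
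\end{theorem}

\begin{proof}
Consider
\[
{}^CD^\gamma y_0=\upsilon,\qquad {}^CD^\gamma y_j=y_{j-1}\ \ (1\le j\le q),\qquad
{}^CD^\gamma y_{q+1}=y_q-\frac{\Gamma(\gamma)}{\Gamma(\gamma+m)}(\ell-t)^my_0 .
\]
At every frozen time, the Kalman matrix is triangular with diagonal entries $\pm1$. Let $I^s$ denote fractional integration of order $s$. For zero initial data, $y_q=I^my_0$, and hence
\[
y_{q+1}(\ell)=(I^{\gamma+m}y_0)(\ell)-\frac1{\Gamma(\gamma+m)}\int_0^\ell(\ell-s)^{\gamma+m-1}y_0(s)\,ds=0
\]
for every control.
\end{proof}

We next show that $\gamma_*$ cannot be increased. Until the end of the proof of Theorem \ref{sharp}, let $\gamma\in(\gamma_*,1)$ be irrational. We use the following notation. Let $p=1$ if $\rho+\sigma\le1$, and $p=2$ otherwise. Put
\[
\sigma'=(p-1)(1-\sigma),\qquad a_0=\max\{\alpha-\beta,0\}.
\]
Then $\beta=p\rho-\sigma'$ and $a_0<\frac12$. Fix $a\in(a_0,\frac12)$ and put $\nu_j=j^{1/a}$ for $j\ge1$. Let $\Lambda$ consist of $0$, the points $\nu_j$, and the points that divide each $[\nu_j,\nu_{j+1}]$ into $\lceil j^{\rho/a-1}\rceil+1$ equal parts. The gaps of $\Lambda$ near $t\ge1$ are comparable to $t^{1-\rho}$, and $\#(\Lambda\cap[0,r])=O(r^\rho)$.

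A formal series $\sum_kw^kG_k(\mu)$ is \emph{realizable at cost $L$} if $G_k=\langle F_kb,\xi\rangle$ for some data $A_0,V_j,b,\xi$ on a complex Hilbert space, where $\|b\|\,\|\xi\|\le L$ and (H1), (H2) hold with this $\Lambda$ and with fixed, sufficiently large constants. A countable sum of series with summable costs is realizable. Indeed, normalize each summand so that $\|b\|=\|\xi\|$ and take the orthogonal sum; (H2) is preserved by H\"older's inequality.

\begin{lemma}\label{real}
Let $\nu\in\Lambda\setminus\{0\}$, $x=\nu/(\mu+\nu)$, $k\ge0$ and $1\le l\le pk+1$. Then $\mu^{-2}w^kx^l$ is realizable at cost
\[
C^{k+1}\nu^{1+\sigma'\lfloor l/2\rfloor}/k!\,.
\]
If $\nu'\in\Lambda\setminus\{0,\nu\}$, then $\mu^{-2}w^kx^l/(\mu+\nu')$ is realizable at this cost multiplied by $\max\{1,|\nu-\nu'|^{-1}\}$.
\end{lemma}

\begin{proof}
For a polynomial $Q$ we have $\D(w^iQ(x))=w^{i+1}(iQ+\gamma x(1-x)Q')$. Define polynomials $Q_j$, independent of $\nu$, by
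\[
w^iQ_{pi+1}(x)=(x^{p-1}\D)^ix,\qquad\text{and, if }p=2,\quad Q_{2i}=Q_{2i+1}/x\quad(i\ge1).
\]
In both cases we call $i=i(j)$ the weight. The polynomial $Q_j$ has degree $j$ and no constant term. We first prove that
\begin{equation}\label{basis}
x^l=\sum_{j=1}^lc_{lj}Q_j(x),\qquad |c_{lj}|\le C^l/i(j)!\,.
\end{equation}

Take $\nu=1$ and work near $\lambda_0=e^{\mathrm i\pi\alpha}$, on the branch where $\mu=-1$. Let $\Phi'(\lambda)=x^{1-p}$ and $\Phi(\lambda_0)=0$. Then $\Phi^{1/p}$ is a local coordinate, $x^{p-1}\D=-d/d\Phi$, and
\[
x=\sum_{n\ge0}b_n\Phi^{(n-1)/p},\qquad b_0\ne0,\quad |b_n|\le C^{n+1}.
\]
Consequently,
\[
Q_{pi+1}=i!\,(-\lambda/\Phi)^i\sum_{n\ge0}b_n\binom{(n-1)/p}{i}\Phi^{(n-1)/p}.
\]
Put $\kappa_i=|\binom{-1/p}{i}|$, so that $\kappa_{i-j}\le2^j\kappa_i$ and $\kappa_i\ge2^{-i}$. We have $|\binom{(n-1)/p}{i}|\le4^n\kappa_i$. If $(n-1)/p$ is a nonnegative integer, this holds because the left side is at most $2^n$ and vanishes for $i>n$. Otherwise $n/p$ is an integer, and it follows from Vandermonde's identity.

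In the local coordinate $\eta=(-\Phi/\lambda)^{1/p}$ we thus have $Q_j=i!\,\kappa_i\,\eta^{-j}u_j(\eta)$, where $i=i(j)$. The $u_j$ are holomorphic and uniformly bounded on a fixed disc, and $|u_j(0)|\ge c$. The matrix of the principal parts of the functions $\eta^{-j}u_j$ is triangular, its diagonal is bounded away from zero, and its $r$th subdiagonal is $O(C^r)$. By the method of majorants, the $r$th subdiagonal of its inverse is also $O(C^r)$. The principal part of $x^l$ has coefficients $O(C^l)$, and a polynomial in $x$ without constant term is determined by its principal part. This proves \eqref{basis}.

We now realize $\mu^{-2}w^kQ_j$, where $i=i(j)\le k$. In an orthonormal basis $(e_n)$, the recursion \eqref{rec} says that the row vector $z$ with entries $\sum_k\langle T_ke_n,\xi\rangle$ is the unique formal solution of
\[
z(\mu+A_0)+\sum_{n\ge1}(\D^nz)V_n=\xi^*.
\]
We may therefore specify the data by listing such equations. Start with $(\mu+\nu)z_0=\nu$, so that $z_0=x$. If $p=1$, let $y$ stand for $\D^iz_0$. If $p=2$, add the equations
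\[
(\mu+\nu)z_n=\nu^\sigma\D z_{n-1}\quad(1\le n\le i),
\]
and let $y$ stand for $z_i$ when $j$ is odd and for $\D z_{i-1}$ when $j$ is even. In each case $y=\nu^{-\sigma'i'}w^iQ_j$ with $i'\le i$. With $r=k-i$, add the equations
\begin{equation}\label{integ}
\mu y_n=(-\D)^ny\quad(0\le n\le r),\qquad \mu\tilde y=2^{-r}\sum_{n=0}^r\binom rn\D^{r-n}y_n .
\end{equation}
The formula for an iterated commutator gives
\[
\tilde y=2^{-r}\mu^{-1}(\D^r\mu^{-1})\,y=2^{-r}\frac{\Gamma(\gamma+r)}{\Gamma(\gamma)}\,\mu^{-2}w^ry .
\]
For the second assertion, add also $(\mu+\nu')\hat y=\min\{1,|\nu-\nu'|\}\,\tilde y$.

The resulting matrix $A_0$ is triangular. Its diagonal entries lie in $\{\nu,0,\nu'\}$, and it has at most three other nonzero entries, each of modulus at most $1$. Each of the factors $(\mu+\nu)^{-1}$ and $(\mu+\nu')^{-1}$ occurs at most once in an entry of $R(\mu)$. Since
\[
\frac{|\nu-\nu'|}{|\mu+\nu|\,|\mu+\nu'|}\le\frac2{d(\mu)},
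\]
(H1) holds for $|\mu|\ge1$ with an absolute constant. Each $V_n$ has at most two nonzero entries, of modulus at most $1$, apart from a shift of weight $\nu^\sigma$ in $V_1$. That shift acts on the block where the diagonal of $A_0$ is $\nu$, so (H2) also holds with an absolute constant.

Here $\|\xi\|=\nu$ and $\Gamma(\gamma+r)/\Gamma(\gamma)\ge\gamma^rr!$. Thus $\mu^{-2}w^kQ_j$ is realized at cost $C^k\nu^{1+\sigma'i}/(k-i)!$. The lemma follows from \eqref{basis} and $k!\le2^k\,i!\,(k-i)!$.
\end{proof}

The next lemma approximates the Cauchy kernel by series of the kind just realized. For a large $t_0$, let
\[
\Omega=\{|\mu|>t_0,\ |\arg\mu|<\pi-|\mu|^{-\rho}\}.
\]
Its boundary consists of a circular arc $\Sigma_0$ and two unbounded curves, whose union we call $\Sigma$. For $z\in\Sigma$, put $t=|z|$, let $\nu$ be the least point of $\Lambda\setminus\{\nu_j:j\ge1\}$ with $\nu\ge t$, and put $x=\nu/(\mu+\nu)$. Then $|z+\nu|\asymp t^{1-\rho}$.

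\begin{lemma}\label{atom}
For $z\in\Sigma$ there are rational functions $M_z(w,\mu)=\sum_kw^kM_{z,k}(\mu)$, piecewise continuous in $z$, with the following properties. The constants do not depend on $z$ or on the large number $t_0$.
\begin{itemize}
\item[(a)] $M_{z,k}=t^{(\alpha-p\rho)k-1}\,x(1-x)^{pk}\,\pi_{z,k}(x)$, where $\pi_{z,k}$ is a polynomial of degree at most $6p-3$ with coefficients bounded by $C^{k+1}$.
\item[(b)] The function $r_z(\mu)=(\mu-z)^{-1}-M_z(\mu^{-\alpha},\mu)$ is holomorphic near $\overline\Omega$, and on $\overline\Omega$
\[
|r_z(\mu)|\le\frac{Ct^{-1/2}}{|\mu-z|+t^{1-\rho}}.
\]
\item[(c)] For real $\mu\ge t_0$, the function $M_z(\cdot,\mu)$ is holomorphic in $|w|\le2\mu^{-\alpha}$ and bounded there by $C/(\mu+t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s=(\mu+\nu)/(z+\nu)$ and $Y=\mu/(zs)$. Then
\begin{equation}\label{Y}
Y=\frac{z+\nu}{z}(1-x),\qquad \frac{1-Y}{\mu-z}=-\frac xz .
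\end{equation}
On the disc $\mathbb D=\{|\mu+\nu|\le t/2\}$, let $w^+(\mu)$ and $w^-(\mu)$ be the branches of $\mu^{-\alpha}$ continued from the upper and the lower half-plane. Put $w_\pm=w^\pm(z)$.

For $\epsilon,\epsilon'\in\{+,-\}$, consider in $\mathbb D$ the equation $Y^pw^\epsilon(\mu)=w_{\epsilon'}$, that is,
\[
s^p=(\mu/z)^p\,w^\epsilon(\mu)/w_{\epsilon'}.
\]
Fix $C_1\ge2$ such that the right side is bounded by $C_1^p/2$ on $\mathbb D$. As $t\to\infty$, it converges uniformly on $|s|\le C_1$. The limit is $1$ if $\epsilon=\epsilon'$, and is $e^{\pm2\pi i\alpha}\ne1$ otherwise. By Rouch\'e's theorem, each of the four equations has exactly $p$ roots, which are simple and close to the $p$th roots of the limit. Two of these $4p$ roots equal $s=1$. Let $Y_1,\dots,Y_{4p-2}$ be the values of $Y$ at the others. They are bounded, and bounded away from $1$. Define
\[
W(w,\mu)=\prod_\pm\frac{Y^p(1-w/w_\pm)}{1-Y^pw/w_\pm}\ \prod_{n=1}^{4p-2}\frac{Y-Y_n}{1-Y_n}.
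\]

We first estimate $W(w^\epsilon(\mu),\mu)$ on $\mathbb D$. There $|Y|\le C/|s|$ and
\[
|1-w^\epsilon(\mu)/w_\epsilon|\le C|\mu-z|/t\le Ct^{-\rho}(1+|s|).
\]
Hence $|W|\le Ct^{-\rho}$ for $|s|\ge C_1$. In $|s|\le C_1$, the function $s^{4p-2}W$ is holomorphic. Indeed, the root $s=1$ of a denominator is cancelled by $1-w^\epsilon(\mu)/w_\epsilon$, and the other roots are cancelled by the factors $Y-Y_n$. By the maximum principle, for each fixed $c>0$,
\begin{equation}\label{near}
|W(w^\epsilon(\mu),\mu)|\le Ct^{-\rho}\le Ct^{-1/2}\qquad(\mu\in\mathbb D,\ |s|\ge c).
\end{equation}
This covers $\mathbb D\cap\overline\Omega$, where $|\operatorname{Im}\mu|\ge ct^{1-\rho}$.

Now let $\mu\in\overline\Omega\setminus\mathbb D$ and $|w|\le2|\mu|^{-\alpha}$. Then $|Y|\le Ct^{-\rho}\min\{1,|\mu|/t\}$, and so
\begin{equation}\label{far}
|Y^pw/w_\pm|\le Ct^{-p\rho}\min\{1,|\mu|/t\}^p(t/|\mu|)^\alpha\le C\max\{t^{-p\rho},t^{\alpha-p\rho-p}\}\le Ct^{-1/2}.
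\end{equation}
We used $|\mu|\ge1$ and $\alpha<\beta+\frac12\le p\rho+\frac12$. Thus $|W|\le C/t$ at these points.

Let $\varepsilon_z$ be the value at $z$ of the holomorphic function $\mu\mapsto W(\mu^{-\alpha},\mu)$. By \eqref{near}, $|\varepsilon_z|\le\frac12$. Set
\[
M_z=\frac{1-W}{(1-\varepsilon_z)(\mu-z)},\qquad\text{so that}\qquad
r_z(\mu)=\frac{W(\mu^{-\alpha},\mu)-\varepsilon_z}{(1-\varepsilon_z)(\mu-z)}.
\]
Part (b) follows from \eqref{near} and \eqref{far}, together with Cauchy's inequality when $|\mu-z|\le ct^{1-\rho}$. Part (c) follows from \eqref{far}.

Finally, each of the first two factors of $W$ has the expansion
\[
Y^p+(Y^p-1)\sum_{k\ge1}(Y^pw/w_\pm)^k,
\]
which equals $1$ when $Y=1$. The coefficient of $w^k$ in $1-W$ is therefore $(t^\alpha Y^p)^k(1-Y)$ times a polynomial in $Y$ of degree at most $6p-3$, with coefficients $O(k+1)$. Now (a) follows from \eqref{Y}.
\end{proof}

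\begin{theorem}\label{sharp}
Let $\gamma\in(\gamma_*,1)$ be irrational. There are a family $A(\cdot)\in\mathcal A(\rho,\sigma)$, a control operator of rank two and $\delta>0$ such that $\R^0\not\subset\R_\delta$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{A series that vanishes for $w=\mu^{-\alpha}$.}
Write $6\alpha=m-\theta$, where $m$ is an integer and $0<\theta<1$. Consider the Banach space of functions $\psi$ that are holomorphic in $\Omega$ and continuous on $\overline\Omega$, with norm $\|\psi\|=\sup|\mu|^\theta|\psi(\mu)|$. Orient $\partial\Omega$ so that Cauchy's formula reads $\psi(\mu)=\frac1{2\pi i}\int_{\partial\Omega}\psi(z)(\mu-z)^{-1}dz$. Put
\[
\mathcal N\psi(\mu)=\frac1{2\pi i}\int_\Sigma r_z(\mu)\psi(z)\,dz.
\]
By Lemma \ref{atom}(b),
\[
|\mathcal N\psi(\mu)|\le Ct_0^{-1/4}\|\psi\|\int_{t_0}^\infty\frac{t^{-1/4-\theta}\,dt}{\big||\mu|-t\big|+t^{1-\rho}}\le Ct_0^{-1/4}\|\psi\|\,|\mu|^{-\theta}.
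\]
For the last inequality, split the integral at $|\mu|/2$ and $2|\mu|$; the middle part is $O(|\mu|^{-1/4-\theta}\log|\mu|)$. Fix $t_0$ so large that $\|\mathcal N\|<1$, and let $\psi$ solve $\psi-\mathcal N\psi=\mu^{-\theta}$.

Put $M_z=(\mu-z)^{-1}$ for $z\in\Sigma_0$, and define
\[
H(w,\mu)=\frac1{2\pi i}\int_{\partial\Omega}M_z(w,\mu)\psi(z)\,dz,\qquad P(\mu)=\prod_{j\ge1}\Big(1+\frac\mu{\nu_j}\Big),
\]
\[
G(w,\mu)=\frac{1-w^6\mu^mH(w,\mu)}{\mu^2P(\mu)}=\sum_{k\ge0}w^kG_k(\mu).
\]
Let $\mu\ge2t_0$ be real. By Lemma \ref{atom}(c), $H$ is holomorphic in $|w|\le2\mu^{-\alpha}$ and is $O(\mu^{-\theta})$ there. By the choice of $\psi$, we have $H(\mu^{-\alpha},\mu)=\mu^{-\theta}$. Hence $G$ is bounded on this disc, uniformly in $\mu$, and vanishes at $w=\mu^{-\alpha}$. It follows that
\begin{equation}\label{null}
\Big|\sum_{k<N}\mu^{-k\alpha}G_k(\mu)\Big|\le C2^{-N}\quad(N\ge1),\qquad G_0(\mu)=\frac1{\mu^2P(\mu)}\ne0 .
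\end{equation}

\medskip
\noindent\textbf{Step 2:} \emph{The factor $1/P$.}
Since $1/a>2$, the ratio $(1-v^{1/a})/(1-v^2)$ is at least $1$ for $v>0$, and at least $2^{1/a-2}$ for $v\ge2$. With $y=|\mu|^a\ge1$, comparison with the sine product gives
\[
|P(\mu)|\ge\prod_j\big|1-(y/j)^{1/a}\big|\ge ce^{cy}|\sin\pi y|.
\]
Integrating over the circles $|\mu|^a=j+\frac12$, we obtain
\[
\phi(\mu):=\frac{\mu^m}{P(\mu)}=\sum_{j\ge1}\frac{c_j}{\mu+\nu_j},\qquad |c_j|\le Ce^{-cj}.
\]
The function $1/P$ has an expansion of the same kind.

Given $z\in\Sigma$, write $\phi=\phi_1+\phi_2$, where $\phi_1$ collects the terms with $\nu/2\le\nu_j\le2\nu$. Choose two of the above circles, with radii in $(\nu/2,3\nu/4)$ and $(5\nu/4,2\nu)$; they exist because $t_0$ is large. On them, both $\phi$ and $\phi_1$ are $O(e^{-ct^a})$, and $\phi_2$ is holomorphic between them. Hence
\begin{equation}\label{phi2}
|\phi_2(\mu)|\le Ce^{-ct^a}\qquad(|\mu+\nu|\le\nu/4).
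\end{equation}

\medskip
\noindent\textbf{Step 3:} \emph{The series $G$ is realizable.}
The term $\mu^{-2}/P$ is realizable by Step 2 and Lemma \ref{real}. For $z\in\Sigma_0$ we have
\[
\frac{\phi(\mu)}{\mu-z}=\frac{\phi(z)}{\mu-z}-\sum_j\frac{c_j}{(z+\nu_j)(\mu+\nu_j)}.
\]
The contribution of the sum is covered by Lemma \ref{real}. The integral $y=\int_{\Sigma_0}\phi(z)\psi(z)(\mu-z)^{-1}dz$ is a matrix element of the resolvent of a bounded multiplication operator on $L^2(\Sigma_0)$. Adding the equations \eqref{integ} with $r=6$ realizes $\mu^{-2}w^6y$ by bounded operators.

For $z\in\Sigma$, we must realize $\mu^{-2}w^{k+6}\phi M_{z,k}$ for $k\ge0$. By Lemma \ref{atom}(a), $M_{z,k}$ is a polynomial in $x$ without constant term, of degree less than $p(k+6)$. We have
\[
\phi M_{z,k}=\phi_1M_{z,k}+\widetilde M_{z,k}+\sum_{\nu_j\notin[\nu/2,2\nu]}\frac{c_jM_{z,k}(-\nu_j)}{\mu+\nu_j},
\]
where $\widetilde M_{z,k}$ is the principal part of $\phi_2M_{z,k}$ at $-\nu$. It is again a polynomial in $x$ without constant term, of degree less than $p(k+6)$. By \eqref{phi2}, its coefficients are at most $C^{k+1}e^{-ct^a}t^{(\alpha-p\rho)k}$.

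The poles of $\phi_1$ satisfy $|\nu-\nu_j|\ge ct^{1-\rho}$, and the sum of the moduli of its residues is $O(e^{-ct^a})$. Also $\alpha-p\rho+\sigma'=\alpha-\beta\le a_0<a$. By Lemma \ref{real}, the first two terms have total cost at most
\[
Ct^Ce^{-ct^a}\sum_k\frac{(Ct^{a_0})^k}{k!}\le\frac Ct .
\]
At the remaining poles $\mu=-\nu_j$, we have $|x|\le2$ and $|1-x|\le2\min\{1,\nu_j/t\}$. Since $\alpha-p\rho\le a_0\le p$, this gives $|M_{z,k}(-\nu_j)|\le C^{k+1}t^{-1}\nu_j^{a_0k}$. By Lemma \ref{real} with $l=1$, these terms have total cost at most
\[
\frac Ct\sum_je^{-cj}\exp(Cj^{a_0/a})\le\frac Ct .
\]
Only countably many of the series in Lemma \ref{real} occur, and $\int_\Sigma t^{-1}|\psi(z)|\,|dz|<\infty$. Integrating their coefficients in $z$ expresses $G$ as a countable sum of series with summable costs.

\medskip
\noindent\textbf{Step 4:} \emph{The system.}
Let $A_0,V_j,b,\xi$ realize $G$. Define
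\[
A(\ell-\tau)=A_0+\sum_{j\ge1}\min\{\tau,\tau_0\}^jV_j,\qquad Bu=ub\quad(u\in\mathbb C).
\]
For small $\tau_0>0$, condition (B2) is clear, and (B1) follows from \eqref{VR} by a Neumann series. By \eqref{null} and Lemma \ref{exp}(b), $\langle Z(\lambda)b,\xi\rangle=O(e^{-c\lambda})$. Remark \ref{lap} gives $\xi\perp\R_\delta$ for some $\delta>0$. On the other hand, $\langle R(\mu)b,\xi\rangle=G_0(\mu)\ne0$, so $\R^0\not\subset\R_\delta$.

Finally, regard the state space and $\mathbb C$ as real Hilbert spaces. Since $\Lambda$ is real, the family remains in $\mathcal A(\rho,\sigma)$, and $B$ has rank two.
\end{proof}

We return to \eqref{sys}. A mild solution is an adapted process with the prescribed history such that
\[
\vartheta(t)=y_0(t)+f(t,\vartheta_t)+\int_0^tK(t,s)\big[B\upsilon(s)+g(s,\vartheta_s,\vartheta(s))\big]ds+\int_0^tK(t,s)h(s,\vartheta(s))\,d\mathcal W(s),
\]
where $y_0$ is the free evolution of $\vartheta(0)-f(0,\vartheta_0)$. We assume:
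\begin{itemize}
\item[(C1)] The filtration satisfies $\mathcal F_\ell=\sigma(\bigcup_{t<\ell}\mathcal F_t)$. The function $g$ is bounded, and $h$ is bounded in the Hilbert--Schmidt norm associated with $\mathcal W$.
\item[(C2)] For some $r_0>0$, the value $f(t,\varphi)$ depends only on $t$ and on the restriction of $\varphi$ to $(-\infty,-r_0]$.
\item[(C3)] Every bounded adapted control has a mild solution, unique on each $[0,t]$, with $E\|\vartheta(\ell)\|^2<\infty$.
\end{itemize}

\begin{corollary}\label{stoch}
Let $A(\cdot)\in\mathcal A(\rho,\sigma)$, let $\gamma\in(\frac12,\gamma_*)$ be irrational, and assume \textup{(C1)--(C3)}. If $\R^0=X$, then for every square-integrable $\mathcal F_\ell$-measurable target $\vartheta^*$,
\[
\inf_\upsilon E\|\vartheta(\ell)-\vartheta^*\|^2=0,
\]
where the infimum is over bounded adapted controls.
\end{corollary}

\begin{proof}
We steer only on a short final interval, as in \cite{BG}. Let $\delta<\min\{r_0,\ell\}$ and $\upsilon=0$ on $[0,\ell-\delta]$. By (C2) and (C3),
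\[
\vartheta(\ell)=\eta_\delta+\int_{\ell-\delta}^\ell K(\ell,s)B\upsilon(s)\,ds+e_\delta .
\]
Here $\eta_\delta$ is square-integrable, $\mathcal F_{\ell-\delta}$-measurable and unaffected by the later control. The term $e_\delta$ contains the integrals of $g$ and $h$ over $[\ell-\delta,\ell]$. By (C1) and It\^o's isometry, $E\|e_\delta\|^2\le C\delta^{2\gamma-1}$ for every control.

Theorem \ref{main} gives $\R_\delta=X$. We can therefore approximate $E[\vartheta^*\,|\,\mathcal F_{\ell-\delta}]-\eta_\delta$ in mean square by an $\mathcal F_{\ell-\delta}$-measurable variable that takes finitely many values, each reachable on $[\ell-\delta,\ell]$. On each of its level sets, use the corresponding deterministic control. The resulting control is bounded and adapted. Let $\delta\to0$ and use martingale convergence.
\end{proof}

\section{\textbf{Application}}

Consider the heat equation of \cite{KRA}, with its distributed control replaced by one scalar control. For $0<x<\pi$ and $y(x,t)=\vartheta(x,t)-\hat f(t,\vartheta(x,t-r_0))$, it reads
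\begin{equation}\label{heat}
\begin{cases}
{}^CD_t^\gamma y=\kappa(x,t)\,y_{xx}+b(x)\upsilon(t)+\hat g\big(t,\vartheta(x,t-r_0),\vartheta(x,t)\big)+\hat h\big(t,\vartheta(x,t)\big)\dfrac{d\mathcal W}{dt},\\[2mm]
y(0,t)=y(\pi,t)=0.
\end{cases}
\end{equation}
Let $X=L^2(0,\pi)$ and $b\in X$, and prescribe a continuous deterministic history. Let $\mathcal W$ be a real Brownian motion with its completed natural filtration. Assume that $\hat f,\hat g,\hat h$ are Lipschitz and that $\hat g,\hat h$ are bounded. Assume also that $\kappa\ge c>0$, and that $t\mapsto\kappa(\cdot,t)\in L^\infty(0,\pi)$ is H\"older continuous on $J$ and analytic near $\ell$. No smoothness in $x$ is required.

The operator $A(t)=-\kappa(\cdot,t)\partial_x^2$, with domain $H^2\cap H_0^1$, is positive and self-adjoint in $L^2(dx/\kappa(x,t))$. The eigenvalues of $A(\ell)$ are simple and comparable to $n^2$; let $e_n$ be its eigenfunctions. Thus $A(\cdot)\in\mathcal A(\frac12,1)$ and $\gamma_*=\frac23$. Taking residues of $R(\mu)b$ shows that $\R^0=X$ if and only if
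\begin{equation}\label{test}
\int_0^\pi\frac{b(x)e_n(x)}{\kappa(x,\ell)}\,dx\ne0\qquad\text{for all }n\ge1 .
\end{equation}
This is Fattorini's test at the final time. It holds, for example, when $\kappa(\cdot,\ell)=1$ and $b(x)=x$.

Assume \eqref{test}. By Theorem \ref{main}, the linear part of \eqref{heat} is approximately controllable on every terminal window, for every irrational $\gamma<\frac23$. Conditions (C1) and (C2) are clear. For $\gamma>\frac12$, condition (C3) follows by Picard iteration in mean square on successive intervals of length $r_0$. By Corollary \ref{stoch}, equation \eqref{heat} is approximately controllable in mean square for every irrational $\gamma\in(\frac12,\frac23)$.

Suppose instead that $A(t)=-\kappa(x)\partial_x^2+c_1(x,t)\partial_x+c_0(x,t)$, where the real coefficients $c_0,c_1$ have the same regularity in time, with values in $L^\infty(0,\pi)$. Each $A(t)$ is again self-adjoint in a weighted space, and $\|u'\|\le C\|u\|^{1/2}\|u\|_1^{1/2}$. Hence $A(\cdot)\in\mathcal A(\frac12,\frac12)$, and the freezing principle holds at every irrational order in $(0,1)$.

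\section{\textbf{Conclusion}}

The freezing principle holds throughout $\mathcal A(\rho,\sigma)$ at every irrational order below $\gamma_*$. It fails for some member of the class at every rational order and at every order in $(\gamma_*,1)$. This settles all orders in $(0,1)$ when $\gamma_*$ is rational. When $\gamma_*$ is irrational, the case $\gamma=\gamma_*$ remains open.

The examples in Theorem \ref{sharp} have eigenvalues of infinite multiplicity. They violate the inclusion $\R^0\subset\R_\delta$, and we do not claim that their frozen systems are controllable. We also do not know whether the bound $\frac23$ is necessary for the differential equation \eqref{heat} itself.

\end{document}
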